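# Uncoded Placement Is Asymptotically Optimal Among All Schemes for Cache-Aided Delivery of Randomly Patched Content

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a library changes after the caches have been filled, the cached data serve only as references for the new versions. This paper asks whether any joint encoding of the old library makes a better reference than plain pieces of each file. We answer this for *randomly patched* libraries. In these, each $b$-bit symbol of each file is mapped to $\ell$ bits by its own random function, and every receiver must also learn which functions were applied. Fix $\ell$ and the numbers of files and receivers. For every cache size, we determine the optimal average and peak rates over all schemes, linear or not, up to an additive $O(\log b/\sqrt b)$. Each equals the entropy of the new information plus $\ell$ times the corresponding Yu–Maddah-Ali–Avestimehr rate. As a consequence, the Maddah-Ali–Niesen rate is optimal among all schemes for retrieving arbitrary position-dependent Boolean functions of a binary library, for every number of receivers and every cache fraction, as the number of files grows. The converse combines a spectral argument from the theory of locally decodable codes with a new inequality for monotone set families.

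## I. Introduction

Coded multicasting lets one transmission serve many receivers whose caches hold different parts of a library [1]. The best rate is known exactly when the caches store plain pieces of the files [2], [3]. When they may store arbitrary functions of the library, the converse in [4] leaves a gap of a factor of about two.

Hassanzadeh, Tulino, Llorca and Erkip [5] pointed out that much content is updated or personalized between the caching and delivery phases, so that a requested file is merely correlated with what was cached. They proposed caching separately compressed pieces of each file and postponing all joint compression until delivery. For dynamic content they obtained an achievable rate but no lower bound. This leaves two questions. What is the least rate at which dynamic content can be delivered? And is anything lost by caching plain pieces?

We answer both questions, in the limit of long symbols, for a family of dynamic libraries that turns out to be the hardest among those with given entropies. For this family nothing is lost. The proof uses a feature that static content lacks: the caches are filled before the function to be delivered is drawn.

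### A. Related Work

For independent static files, [4] determines the optimal rate within a factor of $2.00884$. With $K$ receivers and a growing library, it also gives the exact rate when $K\le5$, and when the aggregate cache holds at most one or at least $\lceil (K-3)/2\rceil$ copies of the library. Static correlated libraries are studied in [6]–[9]. The optimality results there concern few files, few receivers or uncoded placement. The cost of refreshing uncoded caches after a file changes is studied in [10].

Lim, Wang and Gastpar [11] introduced a model in which receivers request symbolwise functions of the library that vary with the position. For uniform file selection they obtained a gap of $4$. Wan *et al.* [12] showed that scalar linear functions can be retrieved at the rate of [3]. They proved this optimal under uncoded placement and within a factor of two in general, and presented it as a step towards general functions.

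Our converse borrows from several sources.

- The spectral estimate adapts the lower bound for two-query locally decodable codes [13], in the random-matrix form used for example in [14].
- The separation of nearly known symbols from the rest follows [15].
- The condition that two unqualified sets do not cover a coalition is the $Q^2$ condition of secure computation [16].
- The layered use of Han's inequality comes from priority encoding and multilevel diversity coding [17], [18].
- The average over orderings of the receivers is that of [2], [3].

### B. Contributions

- We give a scheme that caches separately compressed packets and refreshes them before multicasting. Its coded segment scales with the mutual information between versions, whereas that of [5] scales with the entropy of a file (Theorem 1).

- For randomly patched libraries, we prove that no scheme improves on it by more than $O(\log b/\sqrt b)$, where $b$ is the symbol length and the other parameters are fixed. This holds for all numbers of files and receivers and all cache sizes. No linearity, symmetry or separation across files is assumed of the scheme (Theorem 2).

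- We deduce the limiting worst-case rate over dynamic libraries with given entropies (Corollary 1). We also deduce the large-library limit of the optimal rate for retrieving position-dependent Boolean functions (Corollary 2). To our knowledge, this is the first function-retrieval problem for which the rate of [1] is shown to be asymptotically optimal among all schemes for every number of receivers and every cache size.

We do not settle the trade-off for independent static files. Section VI discusses the hypotheses.

### C. Paper Organization

Section II gives the model and Section III the scheme. Section IV states the optimality results, and Section V derives the converse from three lemmas. Section VI concludes. The remaining proofs are in the appendices.

## II. Network Model and Problem Formulation

We use the network of [5], with every file updated. Write $[n]=\{1,\dots,n\}$, and let $\log$ be to base two.

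A memoryless source with finite alphabets produces $F$ independent copies of $(W_1,\dots,W_N,V_1,\dots,V_N)$. The sequences $W_n^F$ form the *original library* and the $V_n^F$ form the *updated library*. A sender serves $K$ receivers over an error-free shared link. A scheme has three parts.

- **Cache encoder.** Receiver $k$ stores an arbitrary function $Z_k$ of the original library, taking at most $2^{MF}$ values.
- **Multicast encoder.** Given a demand $\mathbf d\in[N]^K$, the sender transmits a binary string $Y_{\mathbf d}$ of length $L(Y_{\mathbf d})$. It may be any function of $\mathbf d$ and both libraries.
- **Decoders.** Receiver $k$ estimates $V_{d_k}^F$ from $(\mathbf d,Y_{\mathbf d},Z_k)$.

**Definition 1.** Consider sequences of schemes whose error probability vanishes for every demand as $F\to\infty$. The optimal average rate $R^*(M)$ is the infimum of $\limsup_F\mathbb E[L(Y_{\mathbf d})]/F$, with $\mathbf d$ uniform on $[N]^K$. The optimal peak rate $R^*_{\rm pk}(M)$ is defined in the same way with a maximum over $\mathbf d$.

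**Definition 2.** A library has *type* $(b,\ell,\delta)$ with *common update* $\Theta$ if $\Theta$ is a function of each $V_n$, is independent of $(W_1,\dots,W_N)$, and
$$H(W_n)\le b,\qquad I(V_n;W_n\mid\Theta)\le\ell,\qquad H(V_n\mid W_n,\Theta)\le\delta\qquad(n\in[N]).$$

The common update may be constant. Every receiver needs it, and no cache can help to deliver it.

**Definition 3.** Let $b\ge\ell\ge1$ and $\delta\ge0$ be integers. A *random patch* is a function $\phi:\{0,1\}^b\to\{0,1\}^\ell$, specified by a uniformly distributed label, whose values at any $2b$ distinct points are independent and uniform. A *randomly patched library* is given by
$$V_n=\big(\Theta,\ \phi_n(W_n),\ \Xi_n\big).$$
Here $W_n$ is uniform on $\{0,1\}^b$, $\Xi_n$ is uniform on $\{0,1\}^\delta$, and $\phi_n$ is a random patch. All of these are mutually independent, and $\Theta$ is the list of the $N$ labels.

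Such a library has type $(b,\ell,\delta)$, and a new patch is drawn at every position. A uniformly random function is a random patch. So is a random polynomial of degree less than $2b$ over $\mathrm{GF}(2^b)$, truncated to $\ell$ output bits, which gives $H(\Theta)=2Nb^2$.

Throughout, $t=KM/(Nb)\in[0,K]$, and $N_e(\mathbf d)$ is the number of distinct files in $\mathbf d$. For $s\in[K]$ and integer $t$, let
$$r_s(t)=\frac{\binom K{t+1}-\binom{K-s}{t+1}}{\binom Kt}=\sum_{v=1}^s\frac{\binom{K-t}{v}}{\binom Kv},\tag{1}$$
and interpolate linearly between integers. This is the rate of [3] for $s$ distinct requests. It is convex, nonincreasing and $K$-Lipschitz in $t$. At integer $t$, $r_K(t)=(K-t)/(t+1)$ is the rate of [1]. Finally, put
$$\Psi_s(t)=\delta s+\ell\,r_s(t).$$

## III. Proposed Correlation-Aware Scheme

The scheme of [5] multicasts old packets and then sends refinements. We reverse the order, so that the refinements also update the packets that other receivers use to cancel interference.

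Let $t$ be an integer and $\epsilon>0$. Divide the positions into equal blocks indexed by the $t$-subsets $\mathcal T\subseteq[K]$, giving packets $W_{n,\mathcal T}$ and $V_{n,\mathcal T}$.

1. **Placement.** Receiver $k$ stores each $W_{n,\mathcal T}$ with $k\in\mathcal T$, separately compressed.
2. **Refresh.** The sender transmits $\Theta^F$. For each packet $V_{n,\mathcal T}$ of a requested file it computes two independent random bin indices, of rates $\delta+\epsilon$ and $\ell$. It transmits the first.
3. **Coded multicast.** The sender treats the second indices as subfiles and delivers them with the scheme of [3].

**Theorem 1.** *For every library of type $(b,\ell,\delta)$,*
$$R^*(M)\le H(\Theta)+\mathbb E\big[\Psi_{N_e(\mathbf d)}(t)\big],\qquad R^*_{\rm pk}(M)\le H(\Theta)+\Psi_{\min\{N,K\}}(t).$$

*Proof.* The first index has rate above $H(V_n\mid W_n,\Theta)$. By the Slepian–Wolf theorem [19], every receiver in $\mathcal T$ recovers $V_{n,\mathcal T}$, and hence its second index, with vanishing error. This is the side information that the delivery scheme of [3] requires.

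With $s$ distinct requests, step 3 therefore gives each receiver all second indices of its file, at rate $\ell r_s(t)$. The two indices together have rate above $H(V_n\mid\Theta)$, so the receiver decodes its file. The total rate is $H(\Theta)+\Psi_s(t)+O(\epsilon)$.

Compressing the cached packets takes at most $b+\epsilon$ bits per symbol. To meet the memory constraint exactly, apply the scheme to a fraction $b/(b+\epsilon)$ of the positions and send the rest directly, at cost $O(\epsilon)$. Memory sharing covers noninteger $t$. ∎

## IV. Optimal Rate-Memory Trade-off

**Theorem 2.** *For all $K,N,\ell$ there are constants $C$ and $b_0$ such that every randomly patched library with $b\ge b_0$ satisfies, for all $M\in[0,Nb]$,*
$$R^*(M)\ge H(\Theta)+\mathbb E\big[\Psi_{N_e(\mathbf d)}(t)\big]-C\frac{\log b}{\sqrt b},$$
$$R^*_{\rm pk}(M)\ge H(\Theta)+\Psi_{\min\{N,K\}}(t)-C\frac{\log b}{\sqrt b}.$$

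The proof is in Section V.

**Remark 1.** The analogous statement for static files is false. For $N=K=2$ and $t=1/2$, coded placement achieves a peak rate of one file [1], while $r_2(1/2)=5/4$. Theorem 2 shows that such gains do not survive a random patch.

Theorems 1 and 2 immediately give the best guarantee that can be based on the type alone.

**Corollary 1.** *Fix $K,N$, $t\in[0,K]$ and integers $\ell\ge1$, $\delta\ge0$. Then*
$$\lim_{b\to\infty}\ \sup\ \big[R^*(Nbt/K)-H(\Theta)\big]=\mathbb E\big[\Psi_{N_e(\mathbf d)}(t)\big],$$
*where the supremum is over libraries of type $(b,\ell,\delta)$ together with their common updates.*

When the functions are part of the request, as for personalized content, there is no new information to send and we obtain the whole rate. Consider $n$ independent uniform binary files of length $F$, and let $X(i)\in\{0,1\}^n$ collect their $i$th bits. Each cache holds $\mu nF$ bits. After placement, arbitrary functions $g_{k,i}:\{0,1\}^n\to\{0,1\}$ are announced to everyone, and receiver $k$ wants $(g_{k,i}(X(i)))_{i\le F}$. Let $R^{\rm fn}_n(\mu)$ be the least rate of fixed-length schemes whose maximum error probability over all such requests vanishes as $F\to\infty$.

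**Corollary 2.** *For every $K$ and $\mu\in[0,1]$,*
$$r_K(K\mu)-O_K\!\Big(\frac{\log n}{\sqrt n}\Big)\le R^{\rm fn}_n(\mu)\le r_K(K\mu).$$

*Proof.* For the upper bound, use the placement of [1] with the same partition of positions for all files, as in [12]. A receiver can evaluate every requested function at the positions it stores, so the delivery of [1] applies.

For the lower bound, take $N=K$, $\ell=1$, $\delta=0$ and $b=\lfloor n/K\rfloor$. Group $Kb$ of the binary files into $K$ files with $b$-bit symbols. A retrieval scheme of rate $R$ then serves the randomly patched library at rate $H(\Theta)+R$: send $\Theta^F$, and let $g_{k,i}$ be the patch of file $d_k$ at position $i$.

The sum over $\mathbf d$ of the error probabilities vanishes on average over the $n-Kb$ unused files. We may therefore fix these files to values for which it vanishes. Now apply Theorem 2 with $t=\mu n/b=K\mu+O(K/b)$. If this exceeds $K$, then $r_K(K\mu)=O_K(1/b)$ and there is nothing to prove. ∎

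## V. Proof of the Converse

**Motivating example.** The usual converse orders the receivers at random. It counts the requested symbols of the $v$th receiver that the first $v$ caches do not jointly determine. This count is too small even when every coalition knows each symbol either fully or not at all.

Let $K=5$, split each file into halves $A$ and $B$, and let the caches hold
$$A,\quad A,\quad B,\quad B,\quad A\oplus B,$$
so that $t=5/2$. The same code is known to speed up random access in DNA storage [20]. The nonempty coalitions that do not know $A$ are $\{3\},\{4\},\{5\}$ and $\{3,4\}$. The count is $3/5+1/10=0.7$, below $r_5(5/2)=0.75$.

Receivers 3 and 5 jointly know $A$, but they decode separately. We show that such knowledge does not help with a random function of $A$. A coalition may be counted whenever it is the union of *two* ignorant coalitions. In the example this includes every subset of $\{3,4,5\}$, and the count rises to $1$. We then show that this improvement is enough for every placement.

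### A. Access Structures

**Definition 4.** An *access structure* is a family $\mathcal A$ of subsets of $[K]$ that is closed under supersets and does not contain $\emptyset$.

- A set $S$ is *splittable* if $S=S_1\cup S_2$ with $S_1,S_2\notin\mathcal A$.
- A set $S$ is *robust* if $|S|\ge2$ and $S\setminus\{k\}\in\mathcal A$ for all $k\in S$.

Let $\sigma_v(\mathcal A)$ and $\rho_v(\mathcal A)$ be the fractions of $v$-subsets that are splittable and robust, respectively. Define
$$\operatorname{cost}(\mathcal A)=\mathbf 1\{[K]\in\mathcal A\}+K\sum_{v=2}^K\frac{\rho_v(\mathcal A)}{v(v-1)}\ \in[0,K].\tag{2}$$

Fix a randomly patched library with $b\ge2$ and a placement. Let $\mathcal X=[N]\times[F]$ be the set of *coordinates*, and write the original library as $W=(W_x)_{x\in\mathcal X}$. For $S\subseteq[K]$ let $Z_S=(Z_k)_{k\in S}$. For $Q\subseteq\mathcal X$ and a realization $w$, put
$$p_S(Q,w)=\mathbb P\big(W_Q=w_Q\mid Z_S=Z_S(w)\big).$$
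Let $A_S(w)$ be a set $Q$ that maximizes $2^{\sqrt b|Q|}p_S(Q,w)$, with ties broken by a fixed rule. These are the coordinates that $S$ nearly knows. Note that $A_\emptyset=\emptyset$.

The *pattern* $J=(A_S(W))_{S\subseteq[K]}$ takes at most $2^{2^KNF}$ values. It defines, for each coordinate $x$, the access structure
$$\mathcal A_x=\{S:\ x\in A_{S'}\text{ for some }S'\subseteq S\}.$$

### B. Three Lemmas

**Lemma 1 (memory).** *Every placement satisfies*
$$\frac1{NF}\,\mathbb E\sum_{x\in\mathcal X}\operatorname{cost}(\mathcal A_x)\le t+\frac{2^{K+1}K^2}{\sqrt b}.$$

**Lemma 2 (delivery).** *There are $C_1$ and $b_0$, depending only on $K,N,\ell$, with the following property for $b\ge b_0$. Let receivers $k_1,\dots,k_s$ request distinct files under $\mathbf d$. Let $B_v$ be the set of coordinates $x$ of file $d_{k_v}$ such that $\{k_1,\dots,k_v\}$ is splittable for $\mathcal A_x$. Every sequence of schemes with vanishing error satisfies*
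$$\frac{\mathbb E L(Y_{\mathbf d})}F\ge H(\Theta)+\delta s+\frac\ell F\sum_{v=1}^s\mathbb E|B_v|-C_1\frac{\log b}{\sqrt b}-o(1).$$

**Lemma 3 (access structures).** *For every access structure $\mathcal A$ and every $s\in[K]$,*
$$\sum_{v=1}^s\sigma_v(\mathcal A)\ge r_s\big(\operatorname{cost}(\mathcal A)\big).$$

The lemmas are proved in Appendices A, B and C.

### C. Proof of Theorem 2

Draw $\mathbf d$ uniformly subject to $N_e(\mathbf d)=s$. Choose one receiver at random for each requested file, and order these receivers at random as $k_1,\dots,k_s$. This experiment is invariant under relabeling receivers and files. Hence $\{k_1,\dots,k_v\}$ is a uniform $v$-subset, and $d_{k_v}$ is uniform and independent of it. Therefore
$$\frac1F\sum_{v=1}^s\mathbb E|B_v|=\frac1{NF}\,\mathbb E\sum_{x}\sum_{v=1}^s\sigma_v(\mathcal A_x)\ge r_s\Big(\frac1{NF}\,\mathbb E\sum_x\operatorname{cost}(\mathcal A_x)\Big)\ge r_s(t)-\frac{2^{K+1}K^3}{\sqrt b}.$$
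The first inequality uses Lemma 3 and convexity, and the second uses Lemma 1.

By Lemma 2, the rate averaged over demands with $N_e=s$ is at least
$$H(\Theta)+\Psi_s(t)-C\frac{\log b}{\sqrt b}-o(1).$$
Averaging over $s$ gives the bound on $R^*$. Taking $s=\min\{N,K\}$ gives the bound on $R^*_{\rm pk}$. ∎

## VI. Discussion and Conclusion

For randomly patched content with long symbols, the design principle of [5] is optimal: cache pieces of each file separately and compress at delivery time. The result has three limitations.

- It is asymptotic in $b$, with $F\to\infty$ taken first. The value of $b_0$ given by the proof is exponential in $K$.
- In the dynamic model, $H(\Theta)$ is much larger than $\ell r_s(t)$. Theorem 2 determines the part of the rate that caching can affect. In Corollary 2 that part is the entire rate.
- The proof needs patches that are independent across positions, and it needs every receiver to know or decode all of them. It does not cover linear updates, one function repeated at all positions, or patches decoded only by the requesting receiver.

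Determining which update laws allow coded placement to help remains open.

## Appendix A: Proof of Lemma 1

Let $\Lambda=2^KNF$, so that $H(J)\le\Lambda$. Let $\bar A_S=\bigcup_{S'\subseteq S}A_{S'}=\{x:S\in\mathcal A_x\}$.

Comparing the maximizer $A_S$ with $\emptyset$ gives $-\log p_S(A_S,W)\le\sqrt b\,NF$. For fixed values of $Z_S$ and $A_S$, the function $p_S$ is a probability mass function of $w_{A_S}$. Gibbs' inequality then gives $H(W_{A_S}\mid Z_S,A_S)\le\sqrt b\,NF$. Summing over the subsets of $S$,
$$H(W_{\bar A_S}\mid Z_S,J)\le\sqrt b\,\Lambda.\tag{3}$$
Also $H(W\mid J)\ge bNF-\Lambda$. Hence every set $Q$ determined by $J$ satisfies
$$H(W_Q\mid J)\ge b\,\mathbb E|Q|-\Lambda.\tag{4}$$

For $|S|=v\ge2$, let $Q_S=\bigcap_{k\in S}\bar A_{S\setminus\{k\}}$, the set of coordinates at which $S$ is robust. Han's inequality [21], conditioned on $(W_{Q_S},J)$, states that
$$\sum_{k\in S}H(Z_{S\setminus\{k\}}\mid W_{Q_S},J)\ge(v-1)H(Z_S\mid W_{Q_S},J).$$
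Add $vH(W_{Q_S}\mid J)$ to both sides and use (3) and (4):
$$\sum_{k\in S}H(Z_{S\setminus\{k\}}\mid J)+v\sqrt b\,\Lambda\ge(v-1)H(Z_S\mid J)+b\,\mathbb E|Q_S|-\Lambda.$$

Let $f_v$ be the average of $H(Z_S\mid J)$ over $v$-subsets. Averaging and dividing by $v(v-1)$ gives
$$\frac{f_{v-1}}{v-1}-\frac{f_v}v\ge\frac{b\,\mathbb E\sum_x\rho_v(\mathcal A_x)-\Lambda}{v(v-1)}-\frac{\sqrt b\,\Lambda}{v-1}.$$
By (3) and (4) we also have $f_K\ge b\,\mathbb E|\bar A_{[K]}|-\Lambda-\sqrt b\,\Lambda$. Summing over $v$ and multiplying by $K$ yields
$$Kf_1\ge b\,\mathbb E\sum_x\operatorname{cost}(\mathcal A_x)-K(1+K\sqrt b)\Lambda.$$
Since $f_1\le MF$, the lemma follows. ∎

## Appendix B: Proof of Lemma 2

### A. The Remaining Coordinates Are Spread Out

Let $\tilde Z_S=(Z_S,A_S,W_{A_S})$. Fix $w$ and write $A=A_S(w)$. By maximality, every $Q$ disjoint from $A$ satisfies
$$\mathbb P\big(W_Q=w_Q\mid Z_S=Z_S(w),\,W_A=w_A\big)\le2^{-\sqrt b|Q|}.$$
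Call $w$ *regular* if, for every $S$,
$$\mathbb P\big(A_S(W)=A\mid Z_S=Z_S(w),\,W_A=w_A\big)\ge4^{-NF}.$$
For fixed $S$ and $A$, the realizations with $A_S(w)=A$ that violate this have probability at most $4^{-NF}$. So $W$ is regular with probability at least $1-2^{K-NF}$. For regular $w$ and $Q\cap A_S(w)=\emptyset$,
$$\mathbb P\big(W_Q=w_Q\mid\tilde Z_S=\tilde Z_S(w)\big)\le4^{NF}2^{-\sqrt b|Q|}.\tag{5}$$
Let $\mathcal G_j$ be the set of regular realizations with pattern $j$. It does not depend on the patches.

### B. A Spectral Estimate

Work in $L^2$ of the uniform law of $W$. Let $\Pi_S$ be conditional expectation given $\tilde Z_S$. It is an orthogonal projection, with the stochastic matrix
$$\Pi_S(w,w')=\mathbb P\big(W=w'\mid\tilde Z_S=\tilde Z_S(w)\big).$$

A realization $\theta$ of $\Theta^F$ specifies a patch $\phi_x$ at every coordinate. For $a\in(\{0,1\}^\ell)^{\mathcal X}$ let
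$$\chi_a^\theta(w)=(-1)^{\sum_x\langle a_x,\phi_x(w_x)\rangle}.$$
Fix $j,a,S_1,S_2$. Let $D^\theta$ be multiplication by $\mathbf 1_{\mathcal G_j}\chi_a^\theta$, and let
$$Q=\{x:a_x\ne0\}\setminus(A_{S_1}\cup A_{S_2}),$$
where the sets $A_S$ are those of the pattern $j$. We claim that
$$\mathbb E_\theta\|\Pi_{S_1}D^\theta\Pi_{S_2}\|\le8^{NF}\big(8b\,2^{-\sqrt b}\big)^{|Q|/2}.\tag{6}$$

The $2b$th power of the norm is at most
$$\operatorname{tr}\big(\Pi_{S_1}D^\theta\Pi_{S_2}D^\theta\big)^b=\sum_{w^1,\dots,w^{2b}\in\mathcal G_j}\ \prod_{h=1}^{2b}\Pi^{(h)}(w^h,w^{h+1})\,\chi_a^\theta(w^h),$$
where $w^{2b+1}=w^1$ and $\Pi^{(h)}$ alternates between $\Pi_{S_1}$ and $\Pi_{S_2}$.

Patches at different coordinates are independent, and each is $2b$-wise independent. So the expectation of $\prod_h\chi_a^\theta(w^h)$ is $0$ or $1$. It is $0$ unless, at every $x\in Q$, each symbol occurs an even number of times among $w^1_x,\dots,w^{2b}_x$. In that case at least $b$ of these entries repeat an earlier entry.

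For each $x\in Q$, record $b$ such indices together with an earlier index that each one repeats. There are at most $\big(2^{2b}(2b)^b\big)^{|Q|}=(8b)^{b|Q|}$ possible records.

Fix a record. Given $w^1,\dots,w^{h-1}$, it prescribes $w^h$ on a set $Q_h\subseteq Q$, and $\sum_h|Q_h|=b|Q|$. The sum of $\Pi^{(h-1)}(w^{h-1},w^h)$ over the admissible $w^h\in\mathcal G_j$ is at most $4^{NF}2^{-\sqrt b|Q_h|}$. Indeed, if the sum has a nonzero term, apply (5) at that $w^h$.

Bound the closing factor $\Pi^{(2b)}(w^{2b},w^1)$ by one. Sum over $w^{2b},\dots,w^2$ in turn, and then over the at most $2^{bNF}$ values of $w^1$. The expected trace is at most
$$2^{bNF}\,4^{2bNF}\big(8b\,2^{-\sqrt b}\big)^{b|Q|}.$$
Jensen's inequality gives (6).

Now set
$$C_0=3N+2^{K+1}N+\ell(N+K)+1,\qquad\epsilon=\frac{4^{K+1}C_0}{\sqrt b},\qquad\Delta=2^{-(K\ell+2^KN)F}.$$
Choose $b_0$ so that $b\ge b_0$ implies $\epsilon\le1/2$ and $\log(8b)\le\sqrt b/2$. When $|Q|\ge\epsilon F/4^K$, the right side of (6) is at most $2^{(3N-C_0)F}$.

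Call $\theta$ *good* if $\|\Pi_{S_1}D^\theta\Pi_{S_2}\|\le\Delta$ for all $(j,a,S_1,S_2)$ with $|Q|\ge\epsilon F/4^K$. There are at most $4^K2^{(2^K+\ell)NF}$ such tuples. By Markov's inequality, $\Theta^F$ is good with probability at least $1-4^K2^{-F}$.

### C. What One Codeword Can Serve

Relabel the receivers so that $k_v=v$. Fix a pattern $j$, which fixes the sets $B_v$, and a binary string $y$. On receiving $y$, receiver $v$ outputs an estimate $\hat\theta_v$ of the patches and an estimate $\hat u_x$ of $\phi_x(w_x)$ for each $x\in B_v$. These are functions of $Z_v(w)$ alone.

Let $I_v^\theta(w)$ indicate that $\hat\theta_v=\theta$ and that $\hat u_x=\phi_x(w_x)$ for all $x\in B_v$. Then
$$I_v^\theta=2^{-\ell|B_v|}\sum_{a:\ \operatorname{supp}a\subseteq B_v}g^\theta_{v,a}\,\chi_a^\theta,\qquad g^\theta_{v,a}=\mathbf 1\{\hat\theta_v=\theta\}(-1)^{\sum_x\langle a_x,\hat u_x\rangle}.\tag{7}$$
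Define
$$P_0=\mathbb P(W\in\mathcal G_j),\qquad P_v=\sum_{\theta\text{ good}}\mathbb E_W\big[\mathbf 1_{\mathcal G_j}I_1^\theta\cdots I_v^\theta\big].$$
Let $\beta=h_2(\epsilon)+\epsilon\ell$, where $h_2$ is the binary entropy function. We show that
$$P_v\le2^{\beta F-\ell|B_v|}P_{v-1}+\Delta.\tag{8}$$
Expand $I_v^\theta$ by (7) and consider two kinds of terms.

*Small support.* At most $2^{\beta F}$ vectors $a$ have at most $\epsilon F$ nonzero entries. Since $|g^\theta_{v,a}\chi_a^\theta|\le\mathbf 1\{\hat\theta_v=\theta\}$, each contributes at most $2^{-\ell|B_v|}P_{v-1}$. For $v=1$ this uses $\sum_\theta\mathbf 1\{\hat\theta_1=\theta\}\le1$.

*Large support.* For each $x\in B_v$, the set $[v]$ is a union of two sets outside $\mathcal A_x$. Both can be taken nonempty, since they may coincide. By the pigeonhole principle, one pair $(S_1,S_2)$ works for at least $\epsilon F/4^K$ coordinates in the support of $a$. These coordinates lie outside $A_{S_1}\cup A_{S_2}$.

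Expand $I_1^\theta,\dots,I_{v-1}^\theta$ by (7) as well. Apart from its coefficient $2^{-\ell|B_v|}$, the term of $a$ becomes an average of expressions
$$\sum_{\theta\text{ good}}\mathbb E_W\big[f_1^\theta\,\mathbf 1_{\mathcal G_j}\chi_{a'}^\theta\,f_2^\theta\big].$$
Here $a'$ agrees with $a$ on file $d_v$, because the requested files are distinct. We have factored the product of the $g$'s as $f_1^\theta f_2^\theta$, where $f_i^\theta$ is a function of $Z_{S_i}$. Repeating an indicator if necessary, we may assume $|f_i^\theta|\le\mathbf 1\{\hat\theta_k=\theta\}$ for some $k\in S_i$. Thus $\sum_\theta\|f_i^\theta\|^2\le1$.

Since $\Pi_{S_i}f_i^\theta=f_i^\theta$ and $\theta$ is good, the expression is at most $\Delta\sum_\theta\|f_1^\theta\|\|f_2^\theta\|\le\Delta$. The coefficients of all these terms sum to at most one, which proves (8).

With $n_j=\sum_v|B_v|\le KF$, iterating (8) gives
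$$P_s\le2^{s\beta F}\big(2^{-\ell n_j}\,\mathbb P(W\in\mathcal G_j)+s\Delta\big).\tag{9}$$

### D. Counting Codewords

Consider the event that $W\in\mathcal G_j$, $\Theta^F$ is good, $Y_{\mathbf d}=y$, and all receivers decode correctly. Each $\theta$ has probability $2^{-H(\Theta)F}$. Given $w$ and $y$, correct decoding determines the $\delta sF$ fresh bits $\Xi$ of the $s$ files. So the event has probability at most $2^{-(H(\Theta)+\delta s)F}P_s$.

Put $L_j=(H(\Theta)+\delta s-s\beta-\epsilon)F+\ell n_j$. At most $2^{L_j+1}$ strings have length at most $L_j$. Summing over these strings and over $j$, and using (9),
$$\mathbb P\big(L(Y_{\mathbf d})\le L_J\big)\le2(1+K)2^{-\epsilon F}+2^{K-NF}+4^K2^{-F}+\mathbb P(\text{error}).$$
The right side vanishes and $|L_J|=O(F)$. Hence $\mathbb EL(Y_{\mathbf d})\ge\mathbb EL_J-o(F)$. Finally, $K\beta+\epsilon=O(\log b/\sqrt b)$. ∎

## Appendix C: Proof of Lemma 3

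Call receiver $k$ a *holder* if $\{k\}\in\mathcal A$, and let $c$ be the number of holders. Give every other receiver an independent Poisson process of rate one. Let $S(z)$ be the set of nonholders with an arrival by time $z$. Each belongs to $S(z)$ independently with probability $u=1-e^{-z}$. Define
$$\alpha=\mathbb P(S(z)\in\mathcal A),\qquad\rho=\mathbb P(S(z)\text{ is robust}),\qquad G=\mathbb P(S(z)\text{ is not splittable}),$$
regarded as functions of $z$ or of $u$.

If a set of nonholders is not splittable, then splitting off any one member shows that it is robust. Thus $G\le\rho\le\alpha$. Also $\alpha=O(z^2)$ as $z\to0$.

### A. An Inequality Between Laplace Transforms

**Lemma 4.** *For $\lambda>0$ let $\gamma(\lambda)=\lambda\int_0^\infty e^{-\lambda z}G\,dz$. Then*
$$\int_0^\infty e^{-\lambda z}\frac{\alpha}z\,dz\ge-\ln\big(1-\gamma(\lambda)\big).$$

*Proof.* Add an element $*$ that arrives at rate $\lambda$. Call a set *qualified* if it contains $*$ or belongs to $\mathcal A$. Let $\nu_k$ be the rate and $N_k$ the counting process of element $k$.

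Let $T$ be the first time at which the arrived set is qualified, and let $k^*$ be the element that arrives then. Let $T'\ge0$ be the further time needed for $k^*$ and the arrivals after $T$ to form a qualified set. Put $\tau=T+T'$ and $m=\mathbb ET$. We first prove that
$$\tfrac12\mathbb E\tau^2\ge m\,\mathbb E\tau.\tag{10}$$

Let $p_k(z)$ be the probability that the set arrived by time $z$ is unqualified but becomes qualified when $k$ is added. The pair $(T,k^*)$ has density $\nu_kp_k(z)$. Put
$$w_k=\int_0^\infty p_k\,dz,\qquad q_k=\int_0^\infty zp_k\,dz.$$
Then $\sum_k\nu_kw_k=1$ and $\sum_k\nu_kq_k=m$.

Given $k^*=k$, the time $T'$ is independent of $T$ and has tail $\mathbb P(T>z)-p_k(z)$. Its first two moments are $m-w_k$ and $\mathbb ET^2-2q_k$. Consequently
$$\mathbb E\tau=2m-\sum_k\nu_kw_k^2,\qquad\tfrac12\mathbb E\tau^2=\mathbb ET^2+m^2-2\sum_k\nu_kw_kq_k.$$

Consider the martingale $U(z)=\sum_kw_k(N_k(z)-\nu_kz)$. The time $T$ is at most the first arrival of $*$, so Wald's identities give $\mathbb EU(T)=0$ and $\mathbb EU(T)^2=m\sum_k\nu_kw_k^2$. A Poisson variable $X$ satisfies $\mathbb E[Xf(X)]=\mathbb EX\cdot\mathbb Ef(X+1)$. This identity and optional stopping give
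$$\mathbb E\big[U(T)\mathbf 1\{T>z\}\big]=\mathbb E\big[U(z)\mathbf 1\{T>z\}\big]=-\sum_k\nu_kw_k\,zp_k(z).$$
Integrating over $z$ yields $\mathbb E[TU(T)]=-\sum_k\nu_kw_kq_k$. Therefore
$$\tfrac12\mathbb E\tau^2-m\,\mathbb E\tau=\operatorname{Var}T-2\sum_k\nu_kw_kq_k+m\sum_k\nu_kw_k^2=\operatorname{Var}\big(T+U(T)\big)\ge0,$$
which is (10).

Let $\tau_0\in(0,\infty]$ be defined like $\tau$ but without $*$. Then $\tau$ is the minimum of $\tau_0$ and the first arrival of $*$. Setting $\varphi(\lambda)=\int_0^\infty e^{-\lambda z}\mathbb P(\tau_0>z)\,dz$, we have
$$\mathbb E\tau=\varphi,\qquad\tfrac12\mathbb E\tau^2=-\varphi',\qquad m=\frac1\lambda-\int_0^\infty e^{-\lambda z}\alpha\,dz.$$
So (10) reads
$$\frac d{d\lambda}\ln(\lambda\varphi)\le\int_0^\infty e^{-\lambda z}\alpha\,dz.$$
Since $\lambda\varphi\to1$ as $\lambda\to\infty$, integrating from $\lambda$ to $\infty$ gives $-\ln(\lambda\varphi)\le\int_0^\infty e^{-\lambda z}(\alpha/z)\,dz$.

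Finally, $S(z)$ is splittable for $z<\tau_0$. Either it is unqualified, or we divide the arrivals into those before $k^*$ and those from $k^*$ onwards. Hence $\lambda\varphi\le1-\gamma(\lambda)$. ∎

### B. The Case $s=K$

Put $D=\frac1{K+1}\sum_{v=0}^K\sigma_v$, where $\sigma_0=1$. On $[j-1,j]$ we have
$$r_K(t)=(K+1)\frac{2j-t}{j(j+1)}-1.$$
It therefore suffices to prove, for every integer $j\ge1$, that
$$\operatorname{cost}(\mathcal A)\ge2j-j(j+1)D.\tag{11}$$

*Integral formulas.* Include each of the $K$ receivers in a random set independently with probability $u$. By the beta integral, $D$ is the integral over $u\in[0,1]$ of the probability that this set is splittable. A splittable set contains no holder. With $\lambda=c+1$ and $\gamma=\gamma(\lambda)$, this gives
$$D=\int_0^1(1-u)^c(1-G)\,du=\frac{1-\gamma}\lambda.$$

Likewise, the second term of (2) is the integral of $u^{-2}$ times the probability that the set is robust. The set is robust in exactly three cases:

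- it has at least two holders;
- it has one holder, and its nonholders form a member of $\mathcal A$;
- it has no holder, and its nonholders form a robust set.

For $c\ge1$ the first case contributes $\sum_{v=2}^cc/(v(v-1))=c-1$. Hence $\operatorname{cost}(\mathcal A)=c+\kappa$, where
$$\kappa=c\int_0^1(1-u)^{c-1}\frac\alpha u\,du+\int_0^1(1-u)^c\frac\rho{u^2}\,du.\tag{12}$$
For $c=0$ the first term is to be read as $\alpha|_{u=1}$. In both cases, integration by parts gives
$$\kappa=\int_0^1(1-u)^c\Big(u\frac{d\alpha}{du}-\alpha+\rho\Big)\frac{du}{u^2}.$$

*A bound on $\kappa$.* By the Margulis–Russo formula, $u\,d\alpha/du$ is the expected number of members whose removal takes $S(z)$ out of $\mathcal A$. A member of $\mathcal A$ that is not robust has at least one such element. So the last bracket is nonnegative.

Pass to the variable $z$. Use $u\le z$ and $u\,d\alpha/du=(e^z-1)\alpha'(z)\ge(z+z^2/2)\alpha'(z)$. This gives
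$$\kappa\ge\int_0^\infty e^{-\lambda z}\Big[\Big(\frac\alpha z\Big)'+\frac{\alpha'}2+\frac\rho{z^2}\Big]dz\ge\lambda\int_0^\infty e^{-\lambda z}\frac\alpha z\,dz+\frac\gamma2+\int_0^\infty e^{-\lambda z}\frac G{z^2}\,dz.\tag{13}$$

If $\gamma>0$, define $z_0$ by $e^{-\lambda z_0}=\gamma$. The functions $G$ and $\mathbf 1\{z\ge z_0\}$ have the same integral against $e^{-\lambda z}$, and
$$\big(G-\mathbf 1\{z\ge z_0\}\big)\big(z^{-2}-z_0^{-2}\big)\ge0.$$
Using also $ye^{y/2}\le e^y-1$, we obtain
$$\int_0^\infty e^{-\lambda z}\frac G{z^2}\,dz\ge\lambda\int_{\lambda z_0}^\infty\frac{e^{-y}}{y^2}\,dy\ge\lambda\int_{\lambda z_0}^\infty\frac{dy}{(e^y-1)^2}=\lambda\Big[\frac\gamma{1-\gamma}+\ln(1-\gamma)\Big].$$
The resulting inequality is trivial when $\gamma=0$. Substitute it and Lemma 4 into (13). The logarithms cancel, leaving
$$\operatorname{cost}(\mathcal A)+1=\lambda+\kappa\ge\frac1D+\frac\gamma2.\tag{14}$$

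*Deduction of (11).* Write
$$2j+1-j(j+1)D=\frac1D+X,\qquad X=\frac{(1-jD)\big((j+1)D-1\big)}D.$$
If $X\le0$, then (14) gives (11). Otherwise both factors in the numerator are positive, since their sum is $D$. Then $X\le D/4$. Moreover $(j+1)D>1\ge\lambda D$ shows that $j\ge\lambda$.

If $j\ge\lambda+1$, then $\gamma=1-\lambda D>D$, and (14) again suffices.

If $j=\lambda$, then (11) is the statement
$$\kappa\ge(c+2)\gamma=(c+1)(c+2)\int_0^1(1-u)^cG\,du.\tag{15}$$
For $c=0$, each term of (12) is at least $\int_0^1G\,du$, so (15) holds.

For $c\ge1$, use $1/u\ge1/z+1/2$ and Lemma 4 at rate $c$. The first term of (12) is then at least $(c+\frac12)\gamma(c)$. With $a=c(c+\frac12)$, this gives
$$\kappa\ge\int_0^1(1-u)^cG\Big[\frac a{1-u}+\frac1{u^2}\Big]du.$$
Now $u^{-2}\ge4/u-4$, and by Cauchy–Schwarz $a/(1-u)+4/u\ge(\sqrt a+2)^2$. Since $\sqrt a\ge c+\frac15$, the bracket is at least
$$a+4\sqrt a\ge c^2+\tfrac92c+\tfrac45\ge(c+1)(c+2).$$
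This proves (15), and hence the case $s=K$.

### C. The Case $s<K$

Write $K-\operatorname{cost}(\mathcal A)=n+y$ with $n$ an integer and $0\le y<1$. Put $\beta_v=\binom nv+y\binom n{v-1}$. By (1),
$$r_s(\operatorname{cost}(\mathcal A))=\sum_{v=1}^s\beta_v\Big/\binom Kv.$$
Let $\mathcal F_v$ be the family of splittable $v$-sets. Subsets of splittable sets are splittable. We claim that $|\mathcal F_v|>\beta_v$ implies $|\mathcal F_{v'}|\ge\beta_{v'}$ for $1\le v'\le v$.

If $v>n$, some splittable set has at least $n+1$ members. Then $|\mathcal F_{v'}|\ge\binom{n+1}{v'}\ge\beta_{v'}$.

Suppose $v\le n$. The Kruskal–Katona theorem [22] states that, among families of $v$-sets of a given size, an initial segment of the colexicographic order has the fewest $v'$-subsets. The segment of size $\lceil\beta_v\rceil$ consists of all $v$-subsets of $[n]$, together with the sets $H\cup\{n+1\}$ for at least a fraction $y$ of the $(v-1)$-subsets $H$ of $[n]$. By double counting, these $H$ contain at least a fraction $y$ of the $(v'-1)$-subsets of $[n]$. So the segment has at least $\beta_{v'}$ subsets of size $v'$, which proves the claim.

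If the lemma failed for some $s<K$, the case $s=K$ would force $|\mathcal F_v|>\beta_v$ for some $v>s$. The claim would then give $|\mathcal F_{v'}|\ge\beta_{v'}$ for all $v'\le s$, a contradiction. ∎

## References

[1] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[2] K. Wan, D. Tuninetti, and P. Piantanida, "An index coding approach to caching with uncoded cache placement," *IEEE Trans. Inf. Theory*, vol. 66, no. 3, 2020.

[3] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "The exact rate-memory tradeoff for caching with uncoded prefetching," *IEEE Trans. Inf. Theory*, vol. 64, no. 2, 2018.

[4] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "Characterizing the rate-memory tradeoff in cache networks within a factor of 2," *IEEE Trans. Inf. Theory*, vol. 65, no. 1, 2019.

[5] P. Hassanzadeh, A. M. Tulino, J. Llorca, and E. Erkip, "On coding for cache-aided delivery of dynamic correlated content," arXiv:1806.04753, 2018.

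[6] P. Hassanzadeh, A. M. Tulino, J. Llorca, and E. Erkip, "Rate-memory trade-off for caching and delivery of correlated sources," arXiv:1806.07333, 2018.

[7] R. Timo, S. Saeedi Bidokhti, M. Wigger, and B. C. Geiger, "A rate-distortion approach to caching," *IEEE Trans. Inf. Theory*, vol. 64, no. 3, 2018.

[8] Q. Yang and D. Gündüz, "Centralized coded caching of correlated contents," arXiv:1711.03798, 2017.

[9] K. Wan, D. Tuninetti, M. Ji, and G. Caire, "On coded caching with correlated files," arXiv:1901.05732, 2019.

[10] S. Ghosh, P. Krishnan, and L. P. Natarajan, "Blind updates in coded caching," arXiv:2010.10464, 2020.

[11] S. H. Lim, C.-Y. Wang, and M. Gastpar, "Information theoretic caching: The multi-user case," arXiv:1604.02333, 2016.

[12] K. Wan, H. Sun, M. Ji, D. Tuninetti, and G. Caire, "On optimal load-memory tradeoff of cache-aided scalar linear function retrieval," arXiv:2001.03577, 2020.

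[13] I. Kerenidis and R. de Wolf, "Exponential lower bound for 2-query locally decodable codes via a quantum argument," *J. Comput. Syst. Sci.*, vol. 69, no. 3, 2004.

[14] O. Alrabiah, V. Guruswami, P. K. Kothari, and P. Manohar, "A near-cubic lower bound for 3-query locally decodable codes from semirandom CSP refutation," in *Proc. ACM STOC*, 2023.

[15] M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman, "Rectangles are nonnegative juntas," *SIAM J. Comput.*, vol. 45, no. 5, 2016.

[16] M. Hirt and U. Maurer, "Player simulation and general adversary structures in perfect multiparty computation," *J. Cryptology*, vol. 13, no. 1, 2000.

[17] A. Albanese, J. Blömer, J. Edmonds, M. Luby, and M. Sudan, "Priority encoding transmission," *IEEE Trans. Inf. Theory*, vol. 42, no. 6, 1996.

[18] R. W. Yeung and Z. Zhang, "On symmetrical multilevel diversity coding," *IEEE Trans. Inf. Theory*, vol. 45, no. 2, 1999.

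[19] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, vol. 19, no. 4, 1973.

[20] A. Gruica, D. Bar-Lev, A. Ravagnani, and E. Yaakobi, "A combinatorial perspective on random access efficiency for DNA storage," arXiv:2401.15722, 2024.

[21] T. S. Han, "Nonnegative entropy measures of multivariate symmetric correlations," *Information and Control*, vol. 36, no. 2, 1978.

[22] B. Bollobás, *Combinatorics*. Cambridge University Press, 1986.
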